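# A Short Convergence Proof for the BFGS Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans, Gilbert, Lemaréchal and Sagastizábal proved global and q-superlinear convergence of an exact proximal method with line-search whose metric is updated by the BFGS formula. Their objective function is convex, has a locally Lipschitz gradient, and has at a minimum point a positive definite Hessian in a strong, Lipschitz-type sense. We give a short, self-contained proof under the same assumptions. The error term in the Byrd–Nocedal potential is quadratic in the secant error, so the decrease of the objective function pays for it. No preliminary proof of linear convergence is needed. The argument also shows that the ratios of successive errors are square summable.

**Key-words:** BFGS formula, convex optimization, global and superlinear convergence, potential function, proximal point, variable metric.

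## 1. Introduction

The problem under study is

$$\min\{f(x):x\in\mathbb R^N\},\tag{1}$$

where $f$ is convex and differentiable, with gradient $g$, and attains its minimal value $\bar f$ at some point $\bar x$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm. Building on an idea of Qian [9], Bonnans, Gilbert, Lemaréchal and Sagastizábal [2] proposed the following method, which they call (BFGS-AP3).

- **BFGS proximal algorithm:**

STEP 0: The data are $x_1\in\mathbb R^N$, a symmetric positive definite matrix $M_1$, and $m\in\,]0,1[$. Set $n=1$.

STEP 1: Compute the proximal point

$$x_n^p:=\operatorname*{argmin}_z\Big\{f(z)+\tfrac12\langle M_n(z-x_n),z-x_n\rangle\Big\}\tag{2}$$

and $d_n:=x_n^p-x_n$. Stop if $d_n=0$. Otherwise define the nominal decrease

$$\delta_n:=f(x_n)-f(x_n^p)-\tfrac12\langle M_nd_n,d_n\rangle.\tag{3}$$

STEP 2: Find $t_n\ge1$ such that $s_n:=t_nd_n$, $x_{n+1}:=x_n+s_n$ and $y_n:=g(x_{n+1})-g(x_n)$ satisfy

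$$f(x_{n+1})\le f(x_n)-m\delta_n,\tag{4}$$

$$\langle y_n,s_n\rangle>0.\tag{5}$$

If the value $2$ is admissible, take $t_n=2$.

STEP 3: Set

$$M_{n+1}:=M_n-\frac{M_ns_ns_n^{\mathrm T}M_n}{\langle M_ns_n,s_n\rangle}+\frac{y_ny_n^{\mathrm T}}{\langle y_n,s_n\rangle},\tag{6}$$

replace $n$ by $n+1$ and return to Step 1.

The main theorem of [2] has two parts. If $g$ is locally Lipschitz and the set of minima is bounded, all accumulation points solve (1) [2, Theorem 4.2]. If $x_n\to\bar x$ and the second-order assumption (13) below holds with a positive definite Hessian, the convergence is q-superlinear [2, Theorem 4.8]. Our aim is to prove both parts more simply.

The proof of the second part in [2] follows Byrd and Nocedal [4], and uses their potential

$$\psi(M):=\operatorname{tr}M-\log\det M\tag{7}$$

twice, through two quoted results. The first gives a fixed proportion of good iterations. From these one deduces r-linear convergence, and hence $\sum|x_n-\bar x|<\infty$. The second turns this summability into the condition of Dennis and Moré [5]. A proximal version of their characterization and a Taylor analysis of the line-search complete the proof.

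Later analyses also pass through linear convergence. This is so for the proximal methods of Burke and Qian [3], and for the explicit complexity bounds of Rodomanov [11] and of Jin, Jiang and Mokhtari [6] for the ordinary BFGS method.

We remove that stage. When the Hessian at $\bar x$ is normalized to the identity, one update increases $\psi$ by at most $|y_n-s_n|^2/\langle y_n,s_n\rangle$. This quantity has the order of $f(x_n)-\bar f$, not of $|x_n-\bar x|$, and it can be charged to the descent test (4). As a result,

$$\psi(M_n)+\text{constant}\times f(x_n)$$

eventually decreases at every iteration, by an amount that controls the Dennis–Moré error.

Several ingredients are known. The trace argument for global convergence goes back to Powell [8] and is used in [2]. The exact change of $\psi$ under (6) is in [4]; see also [11, Lemma 2.1] and [7, Lemmas 1 and 2]. The closest device we know is that of Kumada, Marumo and Takeda [7, §6.3]. For a different BFGS method, they add a multiple of $\sqrt{f(x_n)-\bar f}$ to a matrix distance, after obtaining linear convergence from a gradient safeguard. Our contribution is to exploit the quadratic size of the error term, and to absorb it with no prior rate of convergence.

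Section 2 gives two estimates on the proximal step and deduces global convergence. Section 3 treats superlinear convergence, and Section 4 compares the argument with the original one. No result of [2] or [4] is used in the proofs.

## 2. Global Convergence

The optimality condition for (2) is

$$g_n^p:=g(x_n^p)=-M_nd_n.\tag{8}$$

The algorithm can therefore stop only at a minimum point, and we consider infinite sequences from now on. Condition (5) keeps the matrices positive definite. Indeed, by the Cauchy–Schwarz inequality, the first two terms of (6) form a positive semidefinite matrix with kernel $\mathbb Rs_n$, and the last term is positive on $s_n$.

We set

$$F_n:=f(x_n)-\bar f,\qquad v_n:=\frac{M_ns_n}{\langle M_ns_n,s_n\rangle^{1/2}}=\frac{M_nd_n}{\langle M_nd_n,d_n\rangle^{1/2}}.$$

Taking traces in (6) gives

$$\operatorname{tr}M_{n+1}=\operatorname{tr}M_n-|v_n|^2+\frac{|y_n|^2}{\langle y_n,s_n\rangle}.\tag{9}$$

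The same vector $v_n$ measures the quality of the proximal step.

LEMMA 2.1. *We have $0<\delta_n\le F_n$ and $\sum\delta_n<\infty$. Neither $f(x_n^p)$ nor $f(x_{n+1})$ exceeds $f(x_n)$. Moreover,*

$$|g_n^p|^2\le2|v_n|^2\delta_n,\tag{10}$$

$$F_n\le2\delta_n+|g_n^p|\,|x_n^p-\bar x|.\tag{11}$$

*Proof.* Convexity and (8) give $f(x_n)-f(x_n^p)\ge\langle M_nd_n,d_n\rangle$. By (3), it follows that

$$0<\langle M_nd_n,d_n\rangle\le2\delta_n,\qquad \delta_n\le f(x_n)-f(x_n^p)\le2\delta_n.$$

Hence $0<\delta_n\le F_n$ and both function values decrease. Summing (4) gives $m\sum\delta_n\le F_1$. Inequality (10) follows from $|g_n^p|^2=|v_n|^2\langle M_nd_n,d_n\rangle$. For (11), add the inequalities $f(x_n)-f(x_n^p)\le2\delta_n$ and $f(x_n^p)-\bar f\le\langle g_n^p,x_n^p-\bar x\rangle$. □

We recall a standard fact: if a closed proper convex function has one nonempty bounded level set, all its level sets are bounded [10, Corollary 8.7.1].

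REMARK 2.2. Step 2 is feasible when the set of minima is bounded. The convex function $\varphi(t):=f(x_n+td_n)$ has bounded level sets, and $\varphi'(0)\le\varphi'(1)<0$ by (8). It thus has a minimizer $t>1$. This stepsize satisfies (4) because $\varphi(t)\le\varphi(1)\le f(x_n)-\delta_n$, and (5) because $\varphi'(t)=0>\varphi'(0)$. □

THEOREM 2.3. *Suppose that $g$ is locally Lipschitz and that the set of minima of $f$ is nonempty and bounded. Then $\{x_n\}$ and $\{x_n^p\}$ are bounded, and all their accumulation points minimize $f$.*

*Proof.* Both sequences lie in the compact set $S:=\{x:f(x)\le f(x_1)\}$. Let $K>0$ be a Lipschitz constant of $g$ on the compact set of points within distance $\operatorname{diam}S$ of $S$.

We first check a classical inequality of Baillon–Haddad type [1]. Put $h:=y_n/(2K)$ and $z:=x_{n+1}-h$, and note that $|h|\le\operatorname{diam}S$. Adding the three subgradient inequalities along the cycle $x_n,z,x_{n+1},x_n$ gives

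$$\langle y_n,s_n\rangle\ge\langle g(z)-g(x_n),h\rangle\ge\langle y_n,h\rangle-K|h|^2=\frac{|y_n|^2}{4K}.\tag{12}$$

By (9), $0<\operatorname{tr}M_{n+1}\le\operatorname{tr}M_n-|v_n|^2+4K$. Therefore $|v_n|^2\le4K+1$ for infinitely many $n$. Since $\delta_n\to0$, (10) and (11) show that $F_n\to0$ along these indices. As $F_n$ is nonincreasing, $f(x_n)\to\bar f$, and then $f(x_n^p)\to\bar f$ as well. □

## 3. Superlinear Convergence

### 3.1. Smoothness assumption

We assume in this section that there are a symmetric positive definite matrix $\bar H$ and a constant $L>0$ such that

$$|g(x)-g(x')-\bar H(x-x')|\le L\big(|x-\bar x|+|x'-\bar x|\big)|x-x'|\tag{13}$$

for all $x,x'$ near $\bar x$. Second derivatives need not exist at every point near $\bar x$.

REMARK 3.1. This is assumption (33) of [2], where $\bar H$ is introduced as the directional derivative of $g$ at $\bar x$. Taking it to be a symmetric matrix loses no generality. Put $x=\bar x+ta$ and $x'=\bar x+tb$ in (13), divide by $t$ and let $t\downarrow0$. This gives $\bar Ha-\bar Hb=\bar H(a-b)$, so the positively homogeneous map $\bar H$ is linear. It is then the second Fréchet derivative of $f$ at $\bar x$, and hence symmetric. □

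Make the change of variables $x\mapsto\bar H^{1/2}(x-\bar x)$, and replace $M_n$ by $\bar H^{-1/2}M_n\bar H^{-1/2}$. The vectors $s_n$ and $y_n$ become $\bar H^{1/2}s_n$ and $\bar H^{-1/2}y_n$. Relations (2)–(6) are preserved, and (13) holds with the identity matrix and another constant. Ratios of errors change only by bounded factors. After subtracting a constant from $f$, we may thus assume in the proofs that

$$\bar x=0,\qquad\bar f=0,\qquad\bar H=I.$$

Choose a ball $B:=\{x:|x|\le\varepsilon\}$ on which (13) holds, with $0<4L\varepsilon\le1$. On $B$, the right-hand side of (13) is at most $\frac12|x-x'|$. Using $g(0)=0$ and $f(x)=\int_0^1\langle g(tx),x\rangle\,dt$, we obtain for $x,x'\in B$

$$\langle g(x)-g(x'),x-x'\rangle\ge\tfrac12|x-x'|^2,\qquad|x|\le2|g(x)|,\qquad\tfrac14|x|^2\le f(x)\le|x|^2.\tag{14}$$

By convexity, $f>\varepsilon^2/4$ outside $B$. In particular, $\bar x$ is the only minimum point.

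### 3.2. One BFGS update

The potential (7) is positive on positive definite matrices, being the sum of $\lambda-\log\lambda$ over the eigenvalues. Define

$$u_n:=\frac{s_n}{|s_n|}=\frac{d_n}{|d_n|},\qquad\eta_n:=|v_n-u_n|.$$

We have $\langle v_n,u_n\rangle^2=\langle M_nu_n,u_n\rangle$, $\langle v_n,u_n\rangle>0$ and $M_nu_n=\langle v_n,u_n\rangle v_n$. Consequently,

$$|u_n-M_nu_n|=\big|(u_n-v_n)+\langle u_n-v_n,u_n\rangle v_n\big|\le\eta_n(2+\eta_n).\tag{15}$$

So $\eta_n$ controls the Dennis–Moré error. The next inequality relies only on (5) and (6).

LEMMA 3.2. *For every $n$,*

$$\psi(M_{n+1})\le\psi(M_n)-\eta_n^2+\frac{|y_n-s_n|^2}{\langle y_n,s_n\rangle}.\tag{16}$$

*Proof.* Drop the index $n$ and write $M_+$ for $M_{n+1}$. Complete $s$ to a basis with vectors $z$ satisfying $\langle Ms,z\rangle=0$. The matrix $M^{-1}M_+$ sends $s$ to $M^{-1}y$, and each such $z$ to $z$ plus a multiple of $M^{-1}y$. Its determinant is therefore the coordinate of $M^{-1}y$ along $s$, namely $\langle y,s\rangle/\langle Ms,s\rangle$.

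Combine this with (9), and apply $\log t\le t-1$ twice:

$$\begin{aligned}
\psi(M_+)-\psi(M)&=-|v|^2+2\log\langle v,u\rangle+\frac{|y|^2}{\langle y,s\rangle}+\log\frac{|s|^2}{\langle y,s\rangle}\\
&\le-|v|^2+2\langle v,u\rangle+\frac{|y|^2+|s|^2}{\langle y,s\rangle}-3\\
&=-|v-u|^2+\frac{|y-s|^2}{\langle y,s\rangle}.\qquad\square
\end{aligned}$$

### 3.3. The q-superlinear convergence

THEOREM 3.3. *Suppose that $\{x_n\}$ converges to a minimum point $\bar x$ at which (13) holds with $\bar H$ positive definite. Then $t_n=2$ for all large $n$, and*

$$\sum_{n\ge1}\left(\frac{|x_{n+1}-\bar x|}{|x_n-\bar x|}\right)^2<\infty.\tag{17}$$

*In particular, the convergence is q-superlinear.*

*Proof.* We use the normalization of §3.1. Note that $x_n\ne0$, because $F_n>0$. Take $n$ so large that $F_n\le\varepsilon^2/4$. By Lemma 2.1 and (14), the points $x_n$, $x_n^p$ and $x_{n+1}$ lie in $B$, and

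$$\max\{|x_n|,|x_n^p|,|x_{n+1}|\}\le2\sqrt{F_n}\le2|x_n|.\tag{18}$$

*The potential decreases.* By (13), (14) and (18), the last term of (16) is at most $32L^2F_n$. To estimate $F_n$, insert $|x_n^p|\le2|g_n^p|$ in (11), then use (10) and $|v_n|^2\le2+2\eta_n^2$:

$$F_n\le(2+4|v_n|^2)\delta_n\le10(1+\eta_n^2)\delta_n.\tag{19}$$

With $C:=320L^2$, Lemma 3.2 now reads

$$\psi(M_{n+1})\le\psi(M_n)-(1-C\delta_n)\eta_n^2+C\delta_n.$$

Since $\delta_n\to0$, we eventually have $C\delta_n\le\frac12$, and (4) gives

$$\psi(M_{n+1})+\frac CmF_{n+1}\le\psi(M_n)+\frac CmF_n-\frac12\eta_n^2.\tag{20}$$

The left-hand side is positive, so $\sum\eta_n^2<\infty$. Then (18), (19) and $\sum\delta_n<\infty$ give $\sum|x_n|^2<\infty$.

*The stepsize 2 is accepted.* By (8), the corresponding trial point is

$$x_n^+:=x_n+2d_n=(x_n^p-g_n^p)+(d_n-M_nd_n).$$

By (13) and (18), the first term has norm at most $L|x_n^p|^2\le4L|x_n|^2$. By (15) and (18), the second has norm at most $3\eta_n|d_n|\le9\eta_n|x_n|$ once $\eta_n\le1$. Thus

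$$|x_n^+|\le\rho_n|x_n|,\qquad\text{where }\rho_n:=4L|x_n|+9\eta_n\text{ and }\sum\rho_n^2<\infty.\tag{21}$$

For large $n$ we have $4\rho_n^2\le1-m$. Then $x_n^+\in B$, and (14) together with $\delta_n\le F_n$ yields

$$f(x_n^+)\le\rho_n^2|x_n|^2\le4\rho_n^2F_n\le(1-m)F_n\le f(x_n)-m\delta_n.$$

This is (4). Condition (5) follows from the first inequality in (14), because $d_n\ne0$. Hence $x_{n+1}=x_n^+$ for all large $n$, and (21) proves (17). □

Putting the two theorems together gives the main result of [2], with the additional conclusion (17).

COROLLARY 3.4. *Let $f$ be convex with a locally Lipschitz gradient, and let (13) hold at a minimum point $\bar x$ with $\bar H$ positive definite. For any $x_1$ and any symmetric positive definite $M_1$, the algorithm is well defined. It either stops at $\bar x$ or converges q-superlinearly to $\bar x$, and in the second case (17) holds.*

*Proof.* By §3.1, $\bar x$ is the only minimum point. Remark 2.2 shows that the algorithm is well defined. If it does not stop, Theorem 2.3 gives $x_n\to\bar x$, and Theorem 3.3 applies. □

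REMARK 3.5. Let $A$ be the sum in (17). The arithmetic–geometric mean inequality gives $|x_{n+1}-\bar x|\le(A/n)^{n/2}|x_1-\bar x|$. Rates of this form, with explicit constants, were obtained locally for the ordinary BFGS method by Rodomanov and Nesterov [12]. Here $A$ depends on the run, and we do not estimate it. □

## 4. Conclusion

Theorems 2.3 and 3.3 recover Theorems 4.2 and 4.8 of [2] under their original assumptions. Inequality (20) takes the place of the count of good iterations, the r-linear convergence theorem and the summability lemma for BFGS updates [2, Lemmas 4.3, 4.4 and 4.7, Theorem 4.5]. The direct estimate (21) takes the place of the characterization of superlinear convergence [2, Lemma 3.5, Theorem 3.6]. Acceptance of the stepsize 2 reduces to the observation $\delta_n\le F_n$. No bound on the angle between $s_n$ and $M_ns_n$ is required.

We have not revisited the other results of [2]. These include the general nonsmooth pattern, the local theory of the PSB and DFP updates, and r-linear convergence under assumptions weaker than (13).

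## REFERENCES

[1] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones", *Israel Journal of Mathematics*, 26(1977) 137-150.

[2] J.F. Bonnans, J.Ch. Gilbert, C. Lemaréchal and C. Sagastizábal, "A family of variable metric proximal methods", *Mathematical Programming*, 68(1995) 15-47. Numbering follows INRIA Research Report 1851.

[3] J.V. Burke and M. Qian, "On the superlinear convergence of the variable metric proximal point algorithm using Broyden and BFGS matrix secant updating", *Mathematical Programming*, 88(2000) 157-181.

[4] R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM Journal on Numerical Analysis*, 26(1989) 727-739.

[5] J.E. Dennis and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Mathematics of Computation*, 28(1974) 549-560.

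[6] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", *Advances in Neural Information Processing Systems*, 37(2024) 16810-16851.

[7] J. Kumada, N. Marumo and A. Takeda, "Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence", arXiv:2612.45875.

[8] M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R.W. Cottle and C.E. Lemke, eds., *Nonlinear Programming*, SIAM-AMS Proceedings 9, pp. 53-72 (American Mathematical Society, Providence, 1976).

[9] M. Qian, "The variable metric proximal point algorithm: global and super-linear convergence", Manuscript, Department of Mathematics, University of Washington (Seattle, 1992).

[10] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

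[11] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051.

[12] A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", *Journal of Optimization Theory and Applications*, 188(2021) 744-769.
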